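# Sharp thresholds for the difficulty gap in random quadratically constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a random non-convex quadratic function over the unit ball of $\mathbb R^n$ subject to $m$ further quadratic inequalities. All $m+1$ functions are independent, with Gaussian orthogonal quadratic part and Gaussian linear part, and $\sigma\in(0,1)$ is the weight of the quadratic part. Let $m/n\to\alpha$. The probability that the Hessian of the Lagrangian is positive semidefinite at some Karush-Kuhn-Tucker point, which makes the semidefinite relaxation exact, tends to one if $\sigma+\sqrt{\alpha/2}<1$ and to zero if $\sigma+\sqrt{\alpha/2}>1$. For $k$ such equations on the unit sphere we give this probability exactly, and the threshold is $\sigma+\sqrt{k/n}=1$. Between this curve and $\sigma^2+k/n=1$, with high probability there is only one local minimizer, yet the duality gap stays bounded away from zero. When the further constraints are sign constraints, we also find the sharp threshold for the copositivity condition of Bomze and Overton. It lies strictly beyond the semidefinite one.

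**Key words:** Copositive matrices, global optimality condition, phase transition, random quadratic optimization, semidefinite relaxation, trust region problem

## 1 Introduction

We consider the *Celis-Dennis-Tapia (CDT) problem* [CDT85] and its extension to many constraints: a non-convex quadratic function is minimized over a ball cut by further quadratic constraints. For the ball alone, the Hessian of the Lagrangian is positive semidefinite (psd) at every global solution. With one more constraint it can fail to be psd at every Karush-Kuhn-Tucker (KKT) point [AZ09], although the problem is still polynomially solvable [Bie16]. Bomze and Overton [BO15] narrow this *difficulty gap* by showing that copositivity on the tangent cone already proves global optimality. They also count how often each condition holds on random instances with $n\le8$. In their sample the gap is rare, and copositivity resolves a small part of it.

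Our aim is to determine how wide the gap is for large random problems, and how much of it copositivity closes. Both answers are phase transitions, which occur when the number of constraints is proportional to the dimension.

Throughout, $W$ is a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2/n$ on the diagonal and $1/n$ off it. Its leading $d\times d$ block is $W_d$. The entries of $a\in\mathbb R^n$ and the scalar $a_0$ are $N(0,1/n)$, independent of each other and of $W$. Fix $0<\sigma<1$ and $\tau\ge0$, and put
$$q(x)=\tfrac\sigma2\,x^\top Wx+\sqrt{1-\sigma^2}\,a^\top x+\sqrt\tau\,a_0 .\tag{1}$$
Then $n\,\mathbb E\,q(x)q(x')=\xi(x^\top x')$, where $\xi(t)=\tau+(1-\sigma^2)t+\sigma^2t^2/2$. Let $\gamma=\xi(1)$. With $f,g_1,g_2,\dots$ independent copies of $q$ and $r(x)=\frac12(\|x\|^2-1)$, we study
$$\min\{f(x): r(x)\le0,\ g_1(x)\le0,\dots,g_m(x)\le0\},\tag{I}$$
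$$\min\{f(x): r(x)=0,\ g_1(x)=\dots=g_k(x)=0\}.\tag{E}$$
Adding a large multiple of $r$ to each $g_i$ changes neither (E) nor its Lagrangian Hessians. So (E) is a problem on the common boundary of $k+1$ ellipsoids. For $k=1$ this is the region on which [BO15] concentrates.

Let $k/n\to\kappa$ in (E) and $m/n\to2\kappa$ in (I), and suppose $\gamma\kappa<1$. Our main result, Theorem 2.4, says that the probability of a psd Hessian at some KKT point drops from one to zero across the curve
$$\sigma+\sqrt\kappa=1 .$$
The proof rests on an exact formula for (E), which compares its local minimizers with those of a mixture of trust region problems. Section 3 treats homogeneous linear constraints. It gives the psd threshold for arbitrary polyhedral cones and the copositivity threshold for sign constraints. Section 4 gives the limits of the frequencies tabulated in [BO15].

Exactness of the semidefinite relaxation with high probability was proved by Burer and Ye [BY20] for a different random model with convex objective, and by Wang and Kılınç-Karzan [WK20] for a fixed number of Gaussian constraints. These are sufficient conditions. The set of exact instances is studied in [CHS20], and the rank of solutions of random semidefinite programs in [AB15]. Sharp thresholds are known for problems with a planted solution, see e.g. [Ban18]. We know of no earlier one for unplanted problems with general quadratic constraints, or for copositivity as an optimality condition.

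The counting technique comes from spin glass theory [Fyo04, ABC13], and the case $k=0$ is due to Fyodorov and Le Doussal [FL14]. Feasible sets like that of (E) are studied in [MS23], and their mean Euler characteristic in [KD25]. Random sign changes of constraints are a classical device in linear programming [AKS87].

We write $\psi(H)$ for the number of negative eigenvalues of $H$, and $|S^j|$ for the volume of the unit $j$-sphere. Limits of random quantities are in probability, and "whp" means with probability tending to one. We use three standard facts [AGZ10].

- If $d/n\to\delta>0$, the spectrum of $W_d$ converges to the semicircle law on $[-2\sqrt\delta,2\sqrt\delta]$, and its extreme eigenvalues converge to the endpoints.
- Each ordered eigenvalue $w$ of $W_d$ satisfies the Gaussian concentration bound $\mathbb E e^{t(w-\mathbb Ew)}\le e^{t^2/n}$.
- If $M$ is bounded in norm and independent of $a$, then $a^\top Ma-\frac1n\operatorname{tr}M\to0$.

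## 2 Optimality conditions for random quadratic constraints

### 2.1 KKT triples and certificates

The Lagrangian is $L(x;u,v)=f(x)+ur(x)+\sum_iv_ig_i(x)$, with Hessian $H=H(u,v)$. A *KKT triple* $(x;u,v)$ has $x$ feasible and $\nabla_xL=0$. Multipliers of inequalities must also be non-negative and complementary. For every feasible $x'$ we then have
$$f(x')\ge L(x';u,v)=f(x)+\tfrac12(x'-x)^\top H(x'-x).\tag{2}$$

Call an instance *psd-certified* if $H\succeq0$ for some KKT triple. Equivalently, the optimal value $z^*$ and the dual value $z_D^*=\sup_{u,v}\inf_xL$ are equal and attained. The semidefinite relaxation is then exact. If $H\succ0$, then $x$ is the only global solution.

For convex inequality constraints, $x'-x$ lies in the polyhedral tangent cone $\Gamma(x)$ given by the linearized binding constraints. So $x$ is already a global solution if $d^\top Hd\ge0$ on $\Gamma(x)$. This is the argument of [BO15, Thm. 2.3], and we call such an instance *copositively certified*.

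We count KKT triples with the Kac-Rice formula [AW09, Ch. 6]. Let $\Phi$ be a smooth section of a Euclidean vector bundle of rank $\dim X$ over a Riemannian manifold $X$. Suppose that $\Phi$ depends linearly on a finite-dimensional Gaussian vector, and that each $\Phi(x)$ has a density $\pi_x$. Then almost surely all zeros are nondegenerate, and for measurable weights $\chi\ge0$,
$$\mathbb E\sum_{\Phi(x)=0}\chi(x)=\int_X\mathbb E\big[\,|\det D\Phi(x)|\,\chi(x)\ \big|\ \Phi(x)=0\big]\,\pi_x(0)\,dx .\tag{3}$$
In this finite-dimensional setting, both claims follow from Sard's theorem and the coarea formula. Sard's theorem also shows that, almost surely, the constraint gradients of (E) are linearly independent at every feasible point.

### 2.2 The random trust region problem

For $\eta\ge0$, consider
$$F(x)=\tfrac12x^\top Wx+\eta\,a^\top x\quad\text{on the unit sphere of }\mathbb R^d\subseteq\mathbb R^n .\tag{4}$$
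The multiplier at a critical point is $U=-x^\top\nabla F(x)$. The next lemma is essentially known [Mar94, FL14].

**Lemma 2.1** *Almost surely, (4) has at most three local minimizers. Let $d/n\to\delta\in[0,1]$, and let either $\eta\to\eta_*>0$ or $\eta=\eta_*=0$. Put $s=\sqrt{1+\eta_*^2}$. Then at all local minimizers*
$$U\to(s+1/s)\sqrt\delta,\qquad F\to-s\sqrt\delta .$$
*If $\delta>0$ and $\eta_*>0$, then whp there is only one.*

Proof. Let $w_1<\dots<w_d$ be the eigenvalues of $W_d$. If $\eta=0$ or $d=1$, the local minimizers are the two unit eigenvectors for $w_1$, and the claims are immediate. Otherwise, in eigenvector coordinates, critical points correspond to the roots of
$$\omega(U):=\eta^2\sum_i\frac{a_i^2}{(w_i+U)^2}=1 .$$
At a local minimizer $W_d+UI$ is psd on a hyperplane, so $U>-w_2$. The function $\omega$ is strictly convex on $(-w_2,-w_1)$ and decreasing on $(-w_1,\infty)$. Hence there are at most three such roots.

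If $\delta=0$, both $\|W_d\|$ and the norm of the first $d$ entries of $a$ tend to zero, which gives the limits. Let $\delta>0$, and put $U_t=(t+1/t)\sqrt\delta$ for $t>1$. The semicircle law gives
$$\sum_i\frac{a_i^2}{w_i+U_t}\to\frac{\sqrt\delta}t,\qquad \omega(U_t)\to\frac{\eta_*^2}{t^2-1}.$$
Fix $1<t<s$. For $U\in(-w_2,U_t]$, each term of $\omega(U)$ with $i\ge2$ is at least its value at $U_t$, and the first term of $\omega(U_t)$ tends to zero. So whp this interval contains no root. There is then a single root beyond it, and that root tends to $U_s$. Finally,
$$F=\tfrac12(\eta a^\top x-U)\to-\tfrac12\big(\eta_*^2\sqrt\delta/s+U_s\big)=-s\sqrt\delta.\qquad\square$$

Now let $B$ be distributed as $W_{n-1}$, with leading block $B_j$, and let $U\sim N(0,\nu/n)$ be independent of $B$. Put $\Delta=\det(B_j+UI)$ if $B_j+UI\succ0$, and $\Delta=0$ otherwise. With $c_j=|S^j|(n/2\pi)^{j/2}$, define for $\nu\ge2$ a measure on pairs $(B,U)$ by
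$$\mu_{\nu,j}(\mathcal A)=c_j(\nu-1)^{-j/2}\,\mathbb E[\Delta\,1_{\mathcal A}].\tag{5}$$

**Lemma 2.2** *(a) The mass of $\mu_{\nu,j}$ is at most three.*

*(b) If $j/n\to\delta>0$ and $\nu\to\nu_*>2$, the mass tends to one. Under the normalized measure, $U\to\nu_*\sqrt{\delta/(\nu_*-1)}$, and $B$ can be coupled with a copy $B'$ of $W_{n-1}$ so that $\|B-B'\|\to0$.*

*(c) Fix $\delta_0,\nu_0>0$ and let $j\ge\delta_0n$. Uniformly in $j$ and $\nu$, we have $\mu_{\nu,j}(U<\sqrt{\delta_0})=O(e^{-cn})$ for $\nu\ge2$ and some $c>0$, and*
$$c_j\,\mathbb E\Delta\le\exp\big((\nu-2)j/2+o(n)\big)\qquad\text{for }\nu_0\le\nu\le2 .$$

Proof. Take $d=j+1$ and $\eta^2=\nu-2$ in (4). At a fixed unit vector, the following three objects are independent:

- the tangential gradient, with covariance $(\nu-1)I/n$;
- the multiplier $U$, with variance $\nu/n$;
- the compression of $W_d$ to the tangent space, distributed as $B_j$.

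By (3), for any condition $\mathcal A$ on $U$ and the spectrum of $B_j$, the number $\mu_{\nu,j}(\mathcal A)$ is the expected number of local minimizers of (4) satisfying $\mathcal A$. Lemma 2.1 now gives (a) and the two limits in (b).

Under (5) we have $B_j=O\Lambda O^\top$, with $O$ Haar distributed and independent of the ordered spectrum $\Lambda$. The other entries of $B$ keep their independent Gaussian laws. Replace $\Lambda$ by the ordered spectrum $\Lambda'$ of an independent $W_j$. This gives a copy $B'$ of $W_{n-1}$. In the counting interpretation, $\Lambda$ interlaces the spectrum of $W_{j+1}$. Thus both $\Lambda$ and $\Lambda'$ converge uniformly to the semicircle quantiles, and $\|B-B'\|\to0$.

The first claim in (c) follows from $U\ge-w_2$ and concentration. For the second, put $\theta=1/\nu-1/2\ge0$ and compare the density of $U$ with its density for $\nu=2$. That case is $\eta=0$, with two local minimizers and $U=-w_1$. Hence
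$$c_j\,\mathbb E\Delta=2\sqrt{2/\nu}\ \mathbb E\exp(-n\theta w_1^2/2).\tag{6}$$
Let $\bar w=\mathbb Ew_1$ and $t=\nu\bar w/2$. Using $w_1^2\ge2tw_1-t^2$ and concentration, the last expectation is at most
$$\exp\big(n\theta(t^2/2-t\bar w+\theta t^2)\big)=\exp\big((\nu-2)n\bar w^2/8\big).$$
Since $n\bar w^2=4j+o(n)$, the claim follows. $\square$

### 2.3 An exact formula

Let $1\le k\le n-1$ and $j=n-1-k$. For a KKT triple of (E), put $y=1+\|v\|^2$ and
$$\rho=\frac{\|v\|^2}{\gamma y},\qquad \hat H=\frac{H}{\sigma\sqrt y},\qquad U=\frac u{\sigma\sqrt y},\qquad Z=f(x).$$
Write $\hat H$ in an orthonormal basis whose first $j$ vectors span the tangent space of the feasible set and whose last vector is $x$.

For $0\le\rho<1/\gamma$, let $\mathbb E_\rho$ refer to the Gaussian model
$$\hat H=\begin{bmatrix}B+UI&\sqrt{1-\sigma^2}\,p\\ \sqrt{1-\sigma^2}\,p^\top&Y\end{bmatrix}.\tag{7}$$
Here $B\sim W_{n-1}$, $p\sim N(0,I_{n-1}/n)$ and $(U,Y,Z)$ are independent. The last triple is centered Gaussian with
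$$\begin{aligned}
n\operatorname{Var}U&=\nu(\rho):=1+\frac{1-\rho}{\sigma^2},& n\operatorname{Cov}(U,Y)&=\frac{(1-\sigma^2)(1-\rho)}{\sigma^2},\\
n\operatorname{Var}Y&=\frac{(1-\sigma^2)(1-(1-\sigma^2)\rho)}{\sigma^2},& n\operatorname{Cov}(U,Z)&=-\frac{\sqrt{1-\gamma\rho}}\sigma,\\
n\operatorname{Var}Z&=\gamma,&\operatorname{Cov}(Y,Z)&=(1-\sigma^2)\operatorname{Cov}(U,Z).
\end{aligned}\tag{8}$$
Since $\gamma(1+\sigma^2)>1$, the function $\nu(\rho)$ is bounded away from zero. Let
$$b(\rho)=\rho^{k/2-1}(1-\rho)^{j/2}/N$$
be the beta density on $(0,1)$, with normalizing constant $N$.

**Theorem 2.1** *Let $\mathcal A$ be a measurable condition on $(\rho,\hat H,U,Z)$ that does not depend on the choice of basis above. The expected number of KKT triples of (E) satisfying $\mathcal A$ is*
$$\frac{c_j\sigma^j}{N}\int_0^{1/\gamma}\rho^{k/2-1}\,\mathbb E_\rho\big[\,|\det(B_j+UI)|\,1_{\mathcal A}\big]\,d\rho .\tag{9}$$
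*For $\mathcal A=\{\hat H\succ0\}$, this is the probability that (E) is psd-certified.*

Proof. Put $g_0=f$ and $v_0=1$. Let $P$ project onto $x^\perp$, and let $e_i=P\nabla g_i(x)$. We apply (3) on $S^{n-1}\times\mathbb R^k$ to
$$\Phi(x,v)=\Big(\sum_{i=0}^kv_ie_i,\ g_1(x),\dots,g_k(x)\Big).$$
Let $G$ have rows $e_1,\dots,e_k$. At a zero, $D\Phi$ is the compression of $H$ to $x^\perp$, bordered by $G$. So
$$|\det D\Phi|=\det(GG^\top)\,\big|\det H|_T\big|,\qquad T=x^\perp\cap\ker G.$$

Fix $(x,v)$. For one function (1), the following four objects are independent:

- the compression of $W$ to $x^\perp$;
- the vector $e=\sigma PWx+\sqrt{1-\sigma^2}Pa$;
- the vector $p=\sqrt{1-\sigma^2}PWx-\sigma Pa$;
- the triple $(R,S,q(x))$, where $R=x^\top\nabla q(x)$ and $S=\sqrt{1-\sigma^2}\,a^\top x$.

Both $e$ and $p$ are $N(0,I_{n-1}/n)$, and $PWx=\sigma e+\sqrt{1-\sigma^2}\,p$. The triple has covariance
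$$\frac1n\begin{bmatrix}1+\sigma^2&1-\sigma^2&1\\1-\sigma^2&1-\sigma^2&1-\sigma^2\\1&1-\sigma^2&\gamma\end{bmatrix}.$$
At a zero of $\Phi$,
$$u=-\sum v_iR_i,\qquad x^\top Hx=-\sum v_iS_i,\qquad PHx=\sigma\sqrt{1-\sigma^2}\sum v_ip_i .$$
Conditioning on $g_i(x)=0$ for $i\ge1$, and using $1/y=1-\gamma\rho$, gives (7) and (8).

Given $\sum v_ie_i=0$, the $n-1$ columns of $G$ are independent with covariance $(I_k-vv^\top/y)/n$. Hence
$$\mathbb E\det(GG^\top)=y^{-1}n^{-k}(n-1)!/j! .$$
The pair $(B,p)$ is orthogonally invariant and independent of $G$, so we may take $T$ to be spanned by the first $j$ coordinates. Then $\det H|_T=(\sigma\sqrt y)^j\det(B_j+UI)$. The density of $\Phi$ at zero is $(n/2\pi y)^{(n-1)/2}(n/2\pi\gamma)^{k/2}$.

The powers of $y$ combine to $y^{-k/2-1}$. In polar coordinates, $\gamma^{-k/2}y^{-k/2-1}dv$ becomes $\frac12|S^{k-1}|\rho^{k/2-1}d\rho$. By Legendre's duplication formula, the remaining constant is
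$$\tfrac12|S^{n-1}|\,|S^{k-1}|\Big(\frac n{2\pi}\Big)^{(n-1+k)/2}\frac{(n-1)!}{n^k\,j!}=\frac{c_j}N .$$
This proves (9).

The same integral shows that almost surely no KKT triple has $\det H=0$ or some $v_i=0$. By (2) and independence of the constraint gradients, at most one triple has $H\succ0$. The expected number of such triples is therefore the probability that one exists. $\square$

Almost surely, the local minimizers of (E) are exactly the KKT points with $B_j+UI\succ0$. Put $\rho_0=1-\sigma^2$. For $\rho<\rho_0$ we have $\nu(\rho)>2$ and $\sigma^2(\nu(\rho)-1)=1-\rho$. So for local minimizers in this range, the integrand in (9), including the constant, is
$$b(\rho)\,\mu_{\nu(\rho),j}(\mathcal A).\tag{10}$$
Here $\mu$ is extended by the conditional law of $(p,Y,Z)$ given $(B,U)$. This is the mixture of trust region problems mentioned in the introduction. For $k=0$ the same computation applies, with $b(\rho)d\rho$ replaced by the unit mass at zero.

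### 2.4 Local optimality

**Theorem 2.2** *Let $k/n\to\kappa\ge0$, where $\sigma^2+\kappa<1$ and $\gamma\kappa<1$. Then whp (E) has exactly one local minimizer, and $z^*\to-\sqrt{1-\gamma\kappa}$. At that point the spectrum of $\hat H$ converges to the semicircle law with radius $2$ and center*
$$U_*=\sigma+(1-\kappa)/\sigma .$$
*If $\sigma+\sqrt\kappa<1$, then whp $H\succ0$. If $\sigma+\sqrt\kappa>1$, then $\psi(H)/n$ tends to a positive limit.*

Proof. Fix $\rho_1$ with $\kappa<\rho_1<\min\{\rho_0,1/\gamma\}$. The estimates in the first two steps are uniform when $k$ is replaced by any smaller number of equations.

*Step 1: the range $\rho\ge\rho_1$.* The density $b$ is that of $\chi_k^2/(\chi_k^2+\chi_{j+2}^2)$, for independent chi-square variables. So it concentrates at $\kappa$ and gives mass $O(e^{-cn})$ to $[\rho_1,1]$. It is decreasing on that interval for large $n$, so $b(\rho_0)=O(e^{-cn})$ as well. By (10) and Lemma 2.2(a), the expected number of local minimizers with $\rho_1\le\rho\le\rho_0$ is $O(e^{-cn})$.

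For $\rho>\rho_0$ we have $\nu=2-(\rho-\rho_0)/\sigma^2$. Lemma 2.2(c) bounds the integrand for local minimizers by
$$b(\rho_0)\Big(\frac\rho{\rho_0}\Big)^{k/2}\exp\Big(-\frac{j(\rho-\rho_0)}{2\sigma^2}+o(n)\Big)\le b(\rho_0)\,e^{o(n)},$$
because $k/\rho_0\le j/\sigma^2$ for large $n$. This range is therefore exponentially negligible too.

*Step 2: feasibility.* Let $\rho<\rho_1$. By Lemma 2.2(c), $U$ exceeds a positive constant outside a set of exponentially small measure. Given $U$, the value $Z$ is Gaussian with mean $-U\sqrt{1-\gamma\rho}/(\sigma\nu)$ and variance at most $\gamma/n$. Together with Step 1, this shows that the expected number of local minimizers with $Z\ge0$ is exponentially small.

Let $V_i$ be the set of unit vectors with $g_1=\dots=g_i=0$. Suppose that $V_i\ne\emptyset$ but $V_{i+1}=\emptyset$. Then $g_{i+1}$ has constant sign on each component of $V_i$. So one of $\pm g_{i+1}$ has a local minimizer on $V_i$ with positive value. Both functions are distributed as $f$, so this event has exponentially small probability. Summing over $i<k$ shows that whp $V_k\ne\emptyset$.

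*Step 3: uniqueness and limits.* By Step 1, (10) and Lemma 2.2(a,b), the expected number of local minimizers tends to one. By Step 2 there is whp at least one. Hence whp there is exactly one.

It also follows that its data have the same limits as under the measure (10). There $\rho\to\kappa$ and $\nu\to\nu_*=1+(1-\kappa)/\sigma^2$. Lemma 2.2(b) gives $U\to\sigma\nu_*=U_*$. Regression on $U$ in (8) gives
$$Y\to(1-\sigma^2)(1-\kappa)/\sigma,\qquad Z\to-\sqrt{1-\gamma\kappa}.$$

*Step 4: the Hessian.* The limiting spectrum follows from (7), Lemma 2.2(b) and interlacing. Now
$$U_*-2=\big((1-\sigma)^2-\kappa\big)/\sigma .$$
If this is negative, a positive fraction of the eigenvalues is negative.

If it is positive, then whp $B+UI\succ0$, and
$$p^\top(B+UI)^{-1}p\to\tfrac12\big(U_*-\sqrt{U_*^2-4}\big)<1.$$
Also $(1-\kappa)/\sigma=U_*-\sigma>1$. So the Schur complement $Y-(1-\sigma^2)p^\top(B+UI)^{-1}p$ has a positive limit, and whp $H\succ0$. $\square$

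**Remark 2.1** The condition $\sigma^2+\kappa<1$ is sharp for the *expected* number of local minimizers. Let $1-\sigma^2<\kappa<\min\{1,1/\gamma\}$, so that $1<\nu<2$ for $\rho$ near $\kappa$. By (6) and Jensen's inequality, the integrand is at least
$$b(\rho)\exp\big(j\big[\tfrac{\nu-2}\nu-\tfrac12\log(\nu-1)\big]-o(n)\big).$$
The bracket is positive, so the expectation grows exponentially.

### 2.5 Lagrangian duality

We use Gordon's inequality [Gor85] in the form given in [TOH15]. Let the matrix $\mathsf G$ and the vectors $\mathsf g,\mathsf h$ have independent $N(0,1/n)$ entries. For $\zeta,\zeta'$ ranging over compact sets, continuous $\chi$ and real $c$,
$$\begin{aligned}&\mathbb P\Big(\min_\zeta\max_{\zeta'}\big[\zeta^\top\mathsf G\zeta'+\chi(\zeta,\zeta')\big]<c\Big)\\&\qquad\le2\,\mathbb P\Big(\min_\zeta\max_{\zeta'}\big[\|\zeta'\|\,\mathsf g^\top\zeta+\|\zeta\|\,\mathsf h^\top\zeta'+\chi(\zeta,\zeta')\big]\le c\Big).\end{aligned}\tag{11}$$
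We call the second min-max the auxiliary value.

**Theorem 2.3** *Let $k/n\to\kappa$.*

*(a) If $\gamma\kappa>1$, then whp (E) is infeasible.*

*(b) If $\gamma\kappa\le1$ and $\sigma+\sqrt\kappa>1$, there is an $\varepsilon>0$ such that whp $z^*-z_D^*\ge\varepsilon$. Here $z^*=+\infty$ for an infeasible instance.*

Proof. Put $\phi(x)=(\sqrt\tau,\ \sqrt{1-\sigma^2}\,x,\ \sigma xx^\top/\sqrt2)$, with the Frobenius norm on symmetric matrices. Then $q(x)=\langle\mathsf g,\phi(x)\rangle$, and $\|\phi(x)\|^2=\gamma$ on the sphere. Let $\Omega$ be the set of unit vectors $\omega=(\omega_0,\dots,\omega_k)$ with $\omega_0\ge0$. Rescaling Lemma 2.1 gives, for $0<t\le1$,
$$\min\{q(x):\|x\|^2=t\}\to-\sqrt{t\,\xi'(t)}.\tag{12}$$

*The primal value.* For $E\ge0$, apply (11) to
$$\min_{\|x\|=1}\max_{\omega\in\Omega}\Big[\omega_0(f(x)+E)+\sum_{i\ge1}\omega_ig_i(x)\Big].$$
By (12), the auxiliary value tends to $\sqrt{\gamma\kappa+E^2}-1$. If this limit is positive, then whp $f>-E$ at every feasible point. Restricting to $\omega_0=0$ gives the limit $\sqrt{\gamma\kappa}-1$, which proves (a).

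*The dual value.* Let $\mathcal S$ be the compact set of all means $\mathbb E\phi(\tilde x)$, where $\tilde x$ is a random vector with $\mathbb E\|\tilde x\|^2=1$. The functions $f$, $g_i$ and $q$ extend linearly to $\mathcal S$. Apply (11) to
$$\min_{\omega\in\Omega}\max_{\zeta\in\mathcal S}\Big[-\omega_0(f(\zeta)+E)-\sum_{i\ge1}\omega_ig_i(\zeta)\Big].$$
If this is positive, then for every $(u,v)$ some $\tilde x$ has $\mathbb EL(\tilde x;u,v)<-E$, and so $z_D^*\le-E$.

To bound the auxiliary value we choose one $\zeta$, depending on the auxiliary copy of $q$. Let $x_t$ attain (12). Let $X_0$ be the projector onto the $\lfloor\sqrt n\rfloor$ lowest eigenvectors of $W$, divided by its rank. Then $\operatorname{tr}(WX_0)\to-2$ and $\|X_0\|_F\to0$. Give $\tilde x$ mean $x_t$ and covariance $(1-t)X_0$. Then
$$-q(\zeta)\to\ell(t):=\sqrt{t\xi'(t)}+\sigma(1-t),\qquad\|\zeta\|^2\to\xi(t).$$
So the auxiliary value is at least $\ell(t)-\sqrt{\kappa\xi(t)+E^2}-o(1)$.

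*Comparison.* Put $D(t)=\ell(t)^2-\kappa\xi(t)$. We have shown that whp $z^*\ge-E$ if $E^2>D(1)=1-\gamma\kappa$, and that whp $z_D^*\le-E$ if $E^2<D(t)$. Under the assumptions of (b),
$$D'(1)=(1-\sigma)^2-\kappa<0 .$$
Hence $D(t)>D(1)\ge0$ for some $t<1$, which proves (b). $\square$

### 2.6 Global optimality: the semidefinite threshold

**Theorem 2.4** *Let $k/n\to\kappa$ in (E), or $m/n\to2\kappa$ in (I), where $0\le\kappa<\infty$. The probability that the problem is psd-certified tends to*

*(a) one, if $\sigma+\sqrt\kappa<1$ and $\gamma\kappa<1$;*

*(b) zero, if $\sigma+\sqrt\kappa>1$ or $\gamma\kappa>1$.*

*For $\tau=0$ the conditions on $\gamma\kappa$ may be omitted.*

Proof. If $\sigma+\sqrt\kappa<1$, then $\sigma^2+\kappa<1$. So for (E) the result follows from Theorems 2.2 and 2.3. For $\tau=0$ we have $\gamma<1$, which gives the last sentence.

For (I), we first show that whp no non-trivial combination of the Hessians of $f,g_1,\dots,g_m$ is psd. Write these Hessians as $\sigma W^{(i)}$. Apply (11) to
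$$\min_{\|\omega\|=1}\ \max_{X\succeq0,\ \operatorname{tr}X=1}\ -\sum_i\omega_i\operatorname{tr}(W^{(i)}X).$$
With $X=X_0$ as above and $m=O(n)$, the auxiliary value is at least $2-o(1)$. This proves the claim. Thus whp a psd Hessian forces $u>0$, and so $\|x\|=1$ in (I).

For $J\subseteq\{1,\dots,m\}$, let $(\mathrm E_J)$ be problem (E) with the equations $g_i=0$, $i\in J$. A KKT triple of (I) on the sphere with binding set $J$ is a KKT triple of $(\mathrm E_J)$. Almost surely, every triple of $(\mathrm E_J)$ has $\det H\ne0$, $v_i\ne0$ for $i\in J$, and $g_i(x)\ne0$ for $i\notin J$.

Replacing $g_i$ by $-g_i$ preserves the law of the data. It changes the sign of $v_i$ or of $g_i(x)$, and leaves $x$, $u$ and $H$ unchanged. If $u\ge0$, exactly one of the $2^m$ sign patterns makes a given triple of $(\mathrm E_J)$ a KKT triple of (I).

Each of these problems has at most one triple with $H\succ0$, so expected counts are probabilities. Let $\pi_{n,k}$ be the probability that (E) is psd-certified. We obtain
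$$\mathbb P\big(\text{(I) is psd-certified}\big)=2^{-m}\sum_k\binom mk\pi_{n,k}+o(1).$$
The binomial weights concentrate at $k/n\to\kappa$, so the result for (E) applies. $\square$

## 3 The copositivity condition

The copositivity condition needs convex constraints. We keep the random objective $f$ and consider
$$\min\{f(x):r(x)\le0,\ x\in C\},\tag{L}$$
where $C=C_n$ is a deterministic polyhedral cone, given by any number of homogeneous linear inequalities. Up to a constant, $f=\sigma F$, with $F$ as in (4), $\eta=\sqrt{1-\sigma^2}/\sigma$ and $s=1/\sigma$. At a KKT point on the sphere, the binding normals are orthogonal to $x$. Therefore $H=\sigma(W+UI)$ with $U=-x^\top\nabla F(x)$.

### 3.1 Arbitrary cones

Let $\Pi_C$ be the projection onto a closed convex cone $C$, and put $\delta(C)=\mathbb E\|\Pi_Ca\|^2$. This is the statistical dimension of $C$ [ALMT14], divided by $n$. For the orthant and $\eta=0$, the value in the next lemma was obtained by message passing in [MR16].

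**Lemma 3.1** *Fix $\eta\ge0$ and put $s=\sqrt{1+\eta^2}$. For any sequence of closed convex cones $C\ne\{0\}$, the minimum of $F$ over the unit vectors of $C$ is $-s\sqrt{\delta(C)}+o(1)$. If $C$ is polyhedral, every minimizer has $U=(s+1/s)\sqrt{\delta(C)}+o(1)$.*

Proof. Passing to subsequences, we may assume that $\delta(C)$ converges. Let $C$ be polyhedral. A minimizer $x$ lies in the relative interior of a face, whose span $V$ has some dimension $d\ge1$. It is a local minimizer of $F$ on the unit sphere of $V$. Moreover, the component of $-\nabla F(x)$ in $V^\perp$ lies in the normal cone of the face.

The restriction $F|_V$ is orthogonally invariant. Given $F|_V$, that component is an isotropic Gaussian vector. So the expected number of such points with $(F,U)\in\mathcal A$ is the corresponding number for (4), multiplied by the solid angles of the face and of its normal cone.

Summed over the $d$-dimensional faces, these products of angles give the $d$-th conic intrinsic volume of $C$. The intrinsic volumes form a probability distribution with mean $n\delta(C)$ and variance at most $2n$ [MT14]. Both claims now follow from Lemma 2.1.

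A general cone contains a polyhedral one whose unit vectors are $1/n$-dense among its own. Passing to this subcone changes the minimum and $\delta(C)$ by $o(1)$. $\square$

**Theorem 3.1** *Let $\delta(C)\to\delta>0$. The probability that (L) is psd-certified tends to one if $(\sigma+1/\sigma)\sqrt\delta>2$, and to zero if $(\sigma+1/\sigma)\sqrt\delta<2$.*

Proof. A minimizer over the unit vectors of $C$ has $U\to(\sigma+1/\sigma)\sqrt\delta>0$, so whp it is a KKT point of (L). Since $\lambda_{\min}(W)\to-2$, its Hessian is whp psd in the first case and not psd in the second. Conversely, whp any KKT triple with psd Hessian has $u>0$. By (2) its point is then such a minimizer. $\square$

At a KKT point, the Hessian is correlated with the tangent cone. The next lemma handles this dependence.

**Lemma 3.2** *Let $C\ne\{0\}$ be closed convex cones, and let $e$ be deterministic vectors of bounded norm with $e^\top d\ge0$ on $C$. Fix $\beta_0,\beta_1\ge0$ and $\beta_2>0$, and put $\beta=\sqrt{\beta_1^2+\beta_2^2}$. Then, with maxima over unit vectors $d\in C$,*
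$$\max\big[\beta_0e^\top d+\beta_1a^\top d-\tfrac{\beta_2}2d^\top Wd\big]-\max\big[\beta_0e^\top d+\beta\,a^\top d\big]\to0 .$$

Proof. For $c\ge0$, the set $C_c=\{d\in C:e^\top d\ge c\|d\|\}$ is a closed convex cone. Fix $\varepsilon>0$, and let $c$ range over the boundedly many multiples of $\varepsilon$ with $C_c\neq\{0\}$.

Each of the two maxima is within $\beta_0\varepsilon$ of $\max_c[\beta_0c+M(c)]$, where $M(c)$ is the maximum of its random part over the unit vectors of $C_c$. In both cases $M(c)=\beta\sqrt{\delta(C_c)}+o(1)$. For the first this is Lemma 3.1. For the second it follows from concentration of $\|\Pi_{C_c}a\|$. Now let $\varepsilon\to0$. $\square$

### 3.2 Sign constraints

Define
$$h(\varphi)=\frac12+\frac{2\varphi+\sin2\varphi}{2\pi},\qquad K(\sigma)=\max_{0\le\varphi\le\arcsin\sigma}(\sigma^2-\sin^2\varphi)\,h(\varphi),$$
$$\alpha_{\rm psd}=\frac{2(1-\sigma^2)^2}{(1-\sigma^2)^2+4\sigma^2},\qquad \alpha_{\rm cop}=\frac{2(1-\sigma^2)^2}{(1-\sigma^2)^2+4K(\sigma)}.$$
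Since $h<1$ on $[0,\pi/2)$, we have $K(\sigma)<\sigma^2$, and so $\alpha_{\rm psd}<\alpha_{\rm cop}$.

**Theorem 3.2** *Let $C=\mathbb R_+^m\times\mathbb R^{n-m}$ with $m/n\to\alpha\in(0,1]$.*

*(a) The probability that (L) is psd-certified tends to one if $\alpha<\alpha_{\rm psd}$, and to zero if $\alpha>\alpha_{\rm psd}$.*

*(b) The probability that (L) is copositively certified tends to one if $\alpha<\alpha_{\rm cop}$, and to zero if $\alpha>\alpha_{\rm cop}$.*

Proof. Here $\delta=1-\alpha/2$, so (a) is Theorem 3.1.

For (b), a KKT point inside the ball has $H=\sigma W$ and $\Gamma(x)\supseteq C$. By Lemma 3.1 with $\eta=0$, whp $W$ is not copositive on $C$. A certified point on the sphere must minimize $F$ over the unit vectors of $C$. It therefore suffices to decide copositivity at such minimizers, which whp are KKT points of (L).

*The law of the Hessian.* Fix a binding set $J$ of size $k$, and put $j=n-1-k$. We count the local minimizers of $F$ on the unit sphere of $\{x_J=0\}$ whose other $m-k$ constrained coordinates are positive and which satisfy $(\nabla F)_J\ge0$. Every minimizer with binding set $J$ is among them.

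In (3), the first sign condition contributes the factor $2^{-(m-k)}$ and the second the factor $2^{-k}$. Given the second, $P\nabla F(x)=e/\sigma$. Here $e$ vanishes outside $J$, and its entries in $J$ are absolute values of independent $N(0,1/n)$ variables.

Decompose $PWx$ as in the proof of Theorem 2.1. In the splitting $x^\perp\oplus\mathbb Rx$,
$$W+UI=\begin{bmatrix}B+UI&\sigma e+\sqrt{1-\sigma^2}\,p\\ (\sigma e+\sqrt{1-\sigma^2}\,p)^\top&Y\end{bmatrix}.$$
The expected count is $2^{-m}$ times the following measure:

- $(B,U)$ has the measure $\mu_{\nu,j}$, with $\nu=1+1/\sigma^2$;
- $e$ and $p\sim N(0,I_{n-1}/n)$ are independent of each other and of the rest;
- given $(B,U)$, the entry $Y=-\eta a^\top x$ is Gaussian with mean $U(1-\sigma^2)/(1+\sigma^2)$ and variance $O(1/n)$.

Summing over $J$ gives binomial weights, and each measure has mass at most three. So we may assume $k/n\to\alpha/2$ and $j/n\to\delta$. By Lemma 2.2(b), we may replace $B$ by an independent copy of $W_{n-1}$, and
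$$U\to\sqrt\delta\,(1+\sigma^2)/\sigma,\qquad Y\to\sqrt\delta\,(1-\sigma^2)/\sigma .$$

*The minimum on the tangent cone.* Let $C'=\{d\perp x:d_J\ge0\}$, a copy of $\mathbb R_+^k\times\mathbb R^j$. The unit vectors of $\Gamma(x)$ are $\bar td-tx$, where $d\in C'$ is a unit vector, $t\in[0,1]$ and $\bar t=\sqrt{1-t^2}$. On such a vector, the quadratic form of $W+UI$ equals
$$\bar t^{\,2}U+t^2Y-2\bar t\Big[\sigma t\,e^\top d+t\sqrt{1-\sigma^2}\,p^\top d-\tfrac{\bar t}2d^\top Bd\Big].$$
Put $\sin\varphi=\sigma t$. For $t<1$, apply Lemma 3.2 conditionally on $e$. The maximum of the bracket is
$$\|\Pi_{C'}(e\sin\varphi+p\cos\varphi)\|+o(1).$$
For independent standard Gaussians $\zeta,\zeta'$, polar coordinates give
$$\mathbb E\,(|\zeta|\sin\varphi+\zeta'\cos\varphi)_+^2=\frac2\pi\int_{-\varphi}^{\pi/2}\cos^2\vartheta\,d\vartheta=h(\varphi).$$
By the law of large numbers, the minimum of the form over $d$ therefore tends to
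$$\Psi(t)=\frac{\sqrt\delta}\sigma\big(1-\sigma^2+2\sigma^2\bar t^{\,2}\big)-2\bar t\sqrt{\delta\cos^2\varphi+(1-\delta)h(\varphi)} .$$
This also holds for $t=1$. The convergence is uniform in $t$, because the matrix is whp bounded in norm.

Now $\cos^2\varphi=1-\sigma^2+\sigma^2\bar t^{\,2}$ and $\sigma^2\bar t^{\,2}=\sigma^2-\sin^2\varphi$. Comparing the squares of the two terms shows that $\Psi(t)$ has the sign of
$$\delta(1-\sigma^2)^2-4(1-\delta)(\sigma^2-\sin^2\varphi)\,h(\varphi).$$
With $\delta=1-\alpha/2$, it follows that $\min_t\Psi(t)$ is positive for $\alpha<\alpha_{\rm cop}$ and negative for $\alpha>\alpha_{\rm cop}$. $\square$

### 3.3 Summary: a hierarchy of thresholds

Take $\tau=0$. For problem (E) with $k/n\to\kappa<1$ we have proved the following.

| Parameters | Behavior |
|---|---|
| $\kappa<(1-\sigma)^2$ | whp one local minimizer, and it is psd-certified |
| $(1-\sigma)^2<\kappa<1-\sigma^2$ | whp one local minimizer, with $\psi(H)$ of order $n$ and a duality gap bounded away from zero |
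| $1-\sigma^2<\kappa$ | whp no psd certificate; exponentially many local minimizers in expectation |

For sign constraints with $m/n\to\alpha\in(0,1]$, copositivity whp proves global optimality throughout the range $\alpha_{\rm psd}<\alpha<\alpha_{\rm cop}$, where whp no psd certificate exists. On the whole orthant, $\alpha=1$, the psd condition holds up to $\sigma=\sqrt2-1\approx0.414$ and the copositivity condition up to $\sigma\approx0.505$.

These results say when the conditions hold. They do not give an efficient test of copositivity when the number of binding constraints is proportional to $n$.

## 4 The numerical experiments revisited

The instances in [BO15, Sec. 4] have, up to scaling, the objective $F$ of (4) with $d=n$ and $\eta=\sqrt2$. The constraints are $r(x)\le0$ and
$$g(x):=\big(\|A^\top x-a'\|^2-\|A^\top\tilde x-a'\|^2\big)/(2n)\le0 .$$
Here the $n\times n$ matrix $A$ and the vector $a'$ are standard Gaussian, $\tilde x$ is a uniform unit vector, and all are independent of each other and of $F$. This constraint is not of the form (1), but a direct argument applies.

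**Theorem 4.1** *These CDT instances are whp psd-certified. The probability that only the ball constraint binds at the solution tends to $1/2$, and so does the probability that both constraints bind.*

Proof. Let $x_0$ minimize $F$ on the sphere. By Lemma 2.1, its multiplier tends to $4/\sqrt3>2$. So whp the eigenvalues of $H_0=W+UI$ lie between two positive constants.

The vectors $x_0$ and $\tilde x$ are independent and uniform, and independent of $(A,a')$. Hence $g(x_0)$ takes each sign with probability $1/2$, and $g(x_0)\to0$. If $g(x_0)<0$, then whp $x_0$ is the certified solution.

Otherwise, solve
$$\nabla F(x)+v\nabla g(x)+Ux=0,\qquad r(x)=0$$
for $(x,U)$ near $v=0$. This system is quadratic. Whp its coefficients, and the inverse of its Jacobian at $v=0$, are bounded in operator norm independently of $n$. The implicit function theorem gives a solution on a fixed interval of $v$, with bounded first and second derivatives.

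With $P$ the projection onto $x_0^\perp$, the derivative of $g(x(v))$ at zero is at most $-\|P\nabla g(x_0)\|^2/\|H_0\|$. Given $x_0$, the matrix $PA$ is independent of $A^\top x_0-a'$, so $\|P\nabla g(x_0)\|^2\to2$. Thus $g(x(v))$ has a positive root $v=o(1)$. At that root both constraints bind, $U>0$, and the Hessian is positive definite. $\square$

The six frequencies in a row of [BO15, Table 1] therefore have the limiting probabilities $(\frac12,0,0,\frac12,0,0)$. For $n=8$, the first and fourth are already $0.469$ and $0.501$. In that ensemble the difficulty gap vanishes in the limit, and the benefit of copositivity vanishes with it. Theorems 2.4 and 3.2 show that, in the models treated here, both can persist once the number of constraints is proportional to the dimension.
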